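# A short proof of the subgradient formula for probability functions with heterogeneous constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the probability that finitely many continuously differentiable inequalities hold, when the random vector is elliptically distributed with a continuous radial density. This probability is the mean over the unit sphere of a radial probability function $e$. Van Ackooij and Pérez-Aros showed that it is locally Lipschitzian in the decision vector, with Clarke subdifferential contained in the integral of that of $e$. They assume transversality on an open set of full measure, a bounded number of feasible intervals on each ray, a uniformly integrable and almost surely continuous bound on the weighted speed of the endpoints, and absolute continuity of $e$ along half-lines. We give a short proof under these assumptions. Two further hypotheses of the original theorem, on unbounded intervals and on local constancy of the number of intervals, are not needed for the inclusion.

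**2020 Mathematics Subject Classification** 90C15, 49J52.

**Keywords** Probabilistic constraints, spherical-radial decomposition, Clarke subdifferential, uniform integrability.

# 1 Introduction

A decision $x\in\mathbb R^n$ must often be taken before the value of a random vector $\xi\in\mathbb R^m$ is known. If the two are linked by constraints $g_1,\dots,g_k:\mathbb R^n\times\mathbb R^m\to\mathbb R$, the reliability of the decision is measured by

$$\varphi(x):=\mathbb P[g_j(x,\xi)\le 0,\ j=1,\dots,k].\tag{1}$$

For elliptically distributed $\xi$, this is the mean over the unit sphere of a radial probability function $e(x,\cdot)$. The main theorem of van Ackooij and Pérez-Aros [16, Theorem 31] gives conditions under which $\varphi$ is locally Lipschitzian at $\bar x$ and

$$\partial^{\mathsf C}\varphi(\bar x)\subseteq\int_{\mathbb S^{m-1}}\partial^{\mathsf C}_x e(\bar x,v)\,\mathrm d\mu_\zeta(v).\tag{2}$$

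The conditions are those listed in the abstract, and they do not require the $g_j$ to share any structure. The purpose of this note is to give a short proof of that theorem.

## 1.1 Earlier work on first order information

Spherical-radial gradient formulae go back to Royset and Polak [11]. Constraints that are convex in the random vector are treated in [13, 14, 8], and recently in optimal control in [12]. A single non-convex quadratic constraint is studied in [15]. The theorem of [16] combines such structures, and we know of no other proof of it.

The classical rule for subdifferentiating an integral [5, Theorem 2.7.2] asks for an integrable Lipschitz constant on a fixed neighbourhood; see [9, 7, 4] for extensions and variants. That rule does not apply here. The bound on the gradients of $e$ is only uniformly integrable, and it holds only outside an exceptional set that may contain $\{\bar x\}\times\mathbb S^{m-1}$.

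## 1.2 Bottlenecks and contributions

The proof in [16, Sections 3 and 4] meets three difficulties. We replace the treatment of each by a short argument.

- **Intersecting the constraints.** In [16], the endpoints of the intersected intervals are followed by means of a non-smooth implicit function theorem. We estimate one constraint at a time, by measuring the set swept out by its roots (Lemma 3).
- **Passing from half-lines to a neighbourhood.** In [16], regularized Dini and Clarke derivatives are introduced, and their measurability and semicontinuity are studied. We maximize one upper semicontinuous function on a ball (Lemma 7).
- **Producing the selection in (2).** In [16], this goes through Fatou's lemma and the selection argument of [5]. We obtain the selection as a common point of nested weakly compact subsets of $L^1$.

The inclusion then needs neither [16, Assumption 14] nor local constancy of the number of intervals. We also avoid the upper integral qualification condition. That condition is used in [16, Proposition 30], although it is not listed in [16, Theorem 31].

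The underlying ideas have classical sources. Lemma 3 is a form of the one-dimensional area formula. Lemma 7 is a mean value inequality of a familiar kind, proved by the usual penalization; compare [6] and [10, Theorem 9.13]. The compactness argument is the one behind closure theorems for differential inclusions [2], and it is close to Fatou's lemma in several dimensions [1]. The identity in Lemma 6 is that of [16, Lemma 24], and our measurability and Fubini arguments resemble [4, Lemma 3.8 and Proposition 3.9]. All these steps are proved below, and no result of [16] is used.

## 1.3 Organisation of the note

Section 2 fixes notation and states the textbook facts we need. Section 3 studies the radial probability function. Section 4 proves the main result, Theorem 8, and Section 5 gives two examples.

# 2 Background material

## 2.1 Notation

We write $\operatorname{Co}$ for the convex hull and $\triangle$ for the symmetric difference. For a real function $\psi$ defined near $x$, we use the formula adopted in [16]:

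$$\partial^{\mathsf C}\psi(x):=\operatorname{Co}\Big\{\lim_{\ell\to\infty}\nabla\psi(x_\ell):\ x_\ell\to x,\ \psi\text{ differentiable at }x_\ell\Big\}.\tag{3}$$

For locally Lipschitzian $\psi$ this is the Clarke subdifferential [5, Theorem 2.5.1]. Since $e(\cdot,v)$ is not assumed to be Lipschitzian near $\bar x$, we take (3) as the definition in general. Every $p$ in the set (3) satisfies

$$\langle p,h\rangle\le\limsup_{y\to x,\ t\downarrow0}\frac{\psi(y+th)-\psi(y)}{t}\qquad\text{for all }h.$$

Hence (2) remains valid if $\partial^{\mathsf C}_xe$ is defined through this directional derivative instead. The integral in (2) is the set of integrals of integrable almost everywhere selections.

A family $\mathcal F$ of integrable functions on a probability space is *uniformly integrable* if $\sup_{w\in\mathcal F}\int_{\{\|w\|>T\}}\|w\|\to0$ as $T\to\infty$. Such a family is bounded in $L^1$. The property passes to finite sums, to dominated families and to closed convex hulls.

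Besides Fubini's theorem and the classical implicit function theorem, we use two standard results.

- **Rademacher's theorem** [10, Theorem 9.60]. A locally Lipschitzian function on an open subset of $\mathbb R^n$ is differentiable almost everywhere.
- **The Dunford–Pettis theorem** [3, Section 4.7]. A uniformly integrable subset of $L^1$ is relatively weakly compact. Since closed convex sets are weakly closed, its closed convex hull is weakly compact.

## 2.2 Elliptical distributions and the radial representation

Throughout, the $g_j$ are continuously differentiable and $\xi$ is elliptically distributed. Thus $\xi=\mathfrak m+\mathcal RL\zeta$ in law, where $L$ is a regular matrix, $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$, and $\mathcal R\ge0$ is independent of $\zeta$. The law $\mu_{\mathcal R}$ of $\mathcal R$ is assumed to have a density that is continuous on $(0,\infty)$. Its distribution function $F$ is then continuously differentiable on $(0,\infty)$, and we set $F(\infty)=1$.

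After translating the second argument of the $g_j$, we may assume $\mathfrak m=0$. Define

$$R_j(x,v):=\{r\ge0:g_j(x,rLv)\le0\},\qquad e(x,v):=\mu_{\mathcal R}\Big(\bigcap_{j=1}^kR_j(x,v)\Big).$$

By independence,

$$\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,\mathrm d\mu_\zeta(v).\tag{4}$$

The indicator of a closed set is upper semicontinuous. By Fatou's lemma, $e$ and $\varphi$ are therefore upper semicontinuous.

We fix $\bar x$ and an open ball $U$ centred at $\bar x$. "Almost all" refers to Lebesgue measure, to $\mu_\zeta$, or to their product.

# 3 Regularity of $e$

## 3.1 Intervals and their endpoints

A *root* of $g_j$ at $(x,v)$ is a number $r\ge0$ with $g_j(x,rLv)=0$. Its *slope* is $\langle\nabla_zg_j(x,rLv),Lv\rangle$. Our first assumption follows from [16, Assumption 8].

**Assumption 1.** For each $j$ there are an integer $K_j$ and an open set $\mathcal O_j$ of full measure in $U\times\mathbb S^{m-1}$ with the following property. At each $(x,v)\in\mathcal O_j$, all roots of $g_j$ have non-zero slope, and $R_j(x,v)$ has $s_j(x,v)\le K_j$ connected components.

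Put $\mathcal O:=\bigcap_j\mathcal O_j$. On $\mathcal O$, list the components of $R_j$ in increasing order as $[a_i^j,b_i^j]$, $i=1,\dots,s_j$. The last right endpoint may be infinite, and we set $a_i^j=b_i^j=\infty$ for $i>s_j$.

For a multi-index $\iota=(\iota_1,\dots,\iota_k)$ with $1\le\iota_j\le s_j$, let $a_\iota:=\max_ja^j_{\iota_j}$ and $b_\iota:=\min_jb^j_{\iota_j}$. The set $\bigcap_jR_j$ is the disjoint union of the possibly empty intervals $[a_\iota,b_\iota]$. This gives the representation [16, (29)]:

$$e(x,v)=\sum_\iota\max\{F(b_\iota(x,v))-F(a_\iota(x,v)),0\}.\tag{5}$$

On $\mathcal O$, the finite right endpoints of $R_j$ are exactly the roots of positive slope. The positive left endpoints are exactly the positive roots of negative slope. In particular, $g_j$ has at most $2K_j$ positive roots.

Fix $v$. By the implicit function theorem, the roots near a given positive root form the graph of a continuously differentiable function $\rho$ of $x$. We call $\rho$ a *branch*. It satisfies

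$$\nabla\rho(x)=-\frac{\nabla_xg_j(x,\rho(x)Lv)}{\langle\nabla_zg_j(x,\rho(x)Lv),Lv\rangle}.\tag{6}$$

Our second assumption is [16, Assumption 19].

**Assumption 2.** For each $j$ there is $\nu_j:U\times\mathbb S^{m-1}\to[0,\infty]$ such that

$$\|p\|\le\nu_j(x,v)\quad\text{for all }p\in\partial_x^{\mathsf C}(F\circ a_i^j)(x,v)\cup\partial_x^{\mathsf C}(F\circ b_i^j)(x,v),$$

whenever $(x,v)\in\mathcal O$ and $i\le s_j(x,v)$. Moreover:

- (a) $\nu_j(x,\cdot)$ is integrable for each $x\in U$;
- (b) for each $x\in U$ and almost all $v$, the function $\nu_j(\cdot,v)$ is continuous at $x$;
- (c) the family $\{\nu_j(x,\cdot)\}_{x\in U}$ is uniformly integrable.

We will use the bound only where the endpoint is continuously differentiable in $x$. Set $\nu:=2\sum_jK_j\nu_j$.

## 3.2 Bounding the variation of $e$

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $v\in\mathbb S^{m-1}$, and let $B$ be an open ball with $B\times\{v\}\subseteq\mathcal O$. If $\nu_j(\cdot,v)\le c_j<\infty$ on $B$ for all $j$, then $e(\cdot,v)$ is Lipschitzian on $B$ with constant $2\sum_jK_jc_j$.*

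**Proof.** The symmetric difference of two intersections lies in the union of the symmetric differences. It therefore suffices to prove, for fixed $j$ and $x,y\in B$, that

$$\mu_{\mathcal R}\big(R_j(x,v)\,\triangle\,R_j(y,v)\big)\le2K_jc_j\|y-x\|.\tag{7}$$

*Step 1: every branch $\rho$ satisfies $\|\nabla(F\circ\rho)\|\le c_j$ in $B$.* The root $\rho(u)$ is a left or a right endpoint, according to the locally constant sign of its slope. The index of its interval is one plus the number of roots of positive slope in $[0,\rho(u))$.

Roots of non-zero slope persist under small changes of $u$, and no others appear in a compact interval. So this number is locally constant unless a root leaves through $r=0$. That can happen only on the boundary of the open set $\{u:g_j(u,0)>0\}$, and this boundary is nowhere dense.

Off the boundary, $\rho$ coincides locally with one fixed $a_i^j(\cdot,v)$ or $b_i^j(\cdot,v)$, and Assumption 2 gives the bound. By continuity of $\nabla(F\circ\rho)$, it holds everywhere.

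*Step 2: the set swept out by the roots.* Put $x_t:=x+t(y-x)$ and

$$Z:=\{(t,r)\in[0,1]\times(0,\infty):g_j(x_t,rLv)=0\}.$$

Locally, $Z$ is the graph of a branch evaluated at $x_t$. Continue each such function to a maximal interval. By local uniqueness, the resulting graphs are disjoint and relatively open in $Z$, so there are countably many. Denote the functions by $\rho_\alpha:I_\alpha\to(0,\infty)$. Each $t$ lies in at most $2K_j$ of the intervals $I_\alpha$, so their lengths satisfy $\sum_\alpha|I_\alpha|\le2K_j$.

If $r>0$ belongs to exactly one of $R_j(x,v)$ and $R_j(y,v)$, then $g_j(x_t,rLv)=0$ for some $t$, by the intermediate value theorem. Hence $r$ lies in one of the intervals $\rho_\alpha(I_\alpha)$. By Step 1,

$$\mu_{\mathcal R}(\rho_\alpha(I_\alpha))=\sup_{I_\alpha}F\circ\rho_\alpha-\inf_{I_\alpha}F\circ\rho_\alpha\le c_j\|y-x\|\,|I_\alpha|.$$

Summing over $\alpha$ gives (7). ∎

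Let $\mathcal D$ be the set of $(x,v)\in\mathcal O$ such that $e(\cdot,v)$ is differentiable at $x$.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

1. *The set $\mathcal D$ is Borel and has full measure, and $\nabla_xe$ is Borel on $\mathcal D$.*
2. *For each $x\in U$ and almost all $v$, the number $\nu(x,v)$ is finite and the following holds. For every $\varepsilon>0$ there is a ball $B$ centred at $x$ such that $\|\nabla_xe(y,v)\|\le\nu(x,v)+\varepsilon$ whenever $y\in B$ and $(y,v)\in\mathcal D$.*

**Proof.** Fix $x\in U$. For almost all $v$, every $\nu_j(\cdot,v)$ is finite and continuous at $x$. For such $v$ and any $\varepsilon>0$, Lemma 3 gives a ball $B$ centred at $x$ such that $e(\cdot,v)$ is locally Lipschitzian, with constant $\nu(x,v)+\varepsilon$, on $\{y\in B:(y,v)\in\mathcal O\}$. This proves item 2.

At a point of $\mathcal O$ there are finitely many roots, so $e$ is continuous there by dominated convergence. Let $\Lambda$ be the set of $(x,v)\in\mathcal O$ such that $e(\cdot,v)$ is Lipschitzian near $x$. By continuity, the Lipschitz property, the partial derivatives and differentiability can all be tested on rational increments. Hence $\Lambda$, $\mathcal D$ and $\nabla_xe$ are Borel.

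By the first paragraph, the section of $\mathcal O\setminus\Lambda$ at each fixed $x$ is null. By Rademacher's theorem, the section of $\Lambda\setminus\mathcal D$ at each fixed $v$ is null. Both sets are therefore null, by Fubini's theorem. ∎

# 4 Generalized differentiation of $\varphi$

From now on, Assumptions 1 and 2 are in force. Let $X$ be the set of $x\in U$ such that $(x,v)\in\mathcal D$ for almost all $v$. It is a Borel set of full measure in $U$.

For $x\in X$, Proposition 4 gives $\|\nabla_xe(x,\cdot)\|\le\nu(x,\cdot)$ almost everywhere. Consequently,

$$\{\nabla_xe(x,\cdot):x\in X\}\ \text{ is uniformly integrable.}\tag{8}$$

We set $G(x):=\int\nabla_xe(x,v)\,\mathrm d\mu_\zeta(v)$ for $x\in X$.

## 4.1 Variation along a half-line

The last hypothesis is that of [16, Definition 23].

**Definition 5.** The function $e$ is *absolutely continuous near $\bar x$ nearly uniformly in $v$* if the following holds for every $x$ in some neighbourhood of $\bar x$. For almost all $h$ in the unit ball there is $\delta>0$ such that $t\mapsto e(x+th,v)$ is absolutely continuous on $[0,\delta)$ for almost all $v$.

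When this holds, we shrink $U$ so that it holds at every $x\in U$. By scaling, it then holds for almost all $h\in\mathbb R^n$.

**Lemma 6.** *Let $e$ satisfy Definition 5, and let $x\in U$. For almost all $h\in\mathbb R^n$ and all sufficiently small $t>0$, we have $x+sh\in X$ for almost all $s\in(0,t)$, and*

$$\varphi(x+th)-\varphi(x)=\int_0^t\langle G(x+sh),h\rangle\,\mathrm ds.$$

**Proof.** For each $s>0$, the set of $h$ with $x+sh\in U\setminus X$ is null. By Fubini's theorem, the first assertion holds for almost all $h$. Fix such an $h$ for which the absolute continuity also holds, and let $t$ be small.

By Fubini's theorem again, for almost all $v$ we have $(x+sh,v)\in\mathcal D$ for almost all $s\in(0,t)$. Absolute continuity then yields

$$e(x+th,v)-e(x,v)=\int_0^t\langle\nabla_xe(x+sh,v),h\rangle\,\mathrm ds$$

for almost all $v$. The integrand is Borel in $(s,v)$, and it is integrable because the family (8) is bounded in $L^1$. Integrate over $v$, use (4), and exchange the integrals. ∎

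## 4.2 A mean value inequality

In Lemma 6, the admissible directions and step lengths depend on the base point. The next lemma shows that such information is enough for an upper semicontinuous function.

**Lemma 7.** *Let $\psi$ be a real upper semicontinuous function on an open ball $B$. Let $C\subseteq\mathbb R^n$ be non-empty, compact and convex, and put $\sigma(h):=\max_{p\in C}\langle p,h\rangle$. Suppose that for each $u\in B$ there is a dense set of $h\in\mathbb R^n$ such that*

$$\psi(u+th)\ge\psi(u)-t\sigma(-h)\quad\text{for all sufficiently small }t>0.\tag{9}$$

*Then $\psi(y)-\psi(x)\le\sigma(y-x)$ for all $x,y\in B$. In particular, $\psi$ is Lipschitzian and $\partial^{\mathsf C}\psi(x)\subseteq C$ for all $x\in B$.*

**Proof.** Choose a closed ball $B'\subseteq B$ with $x$ and $y$ in its interior. For $\eta>0$, consider the continuous convex function

$$q(u):=\sigma(u-x)+\eta\|u-x\|,$$

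and let $u$ maximize $\psi-q$ over $B'$.

Suppose that $u\ne x$. For $h=x-u$, the point $u+h$ is interior to $B'$, and

$$q(u+h)+\sigma(-h)<q(u).$$

Both conditions are open in $h$, so they also hold for some $h$ satisfying (9). For small $t>0$ we then have $u+th\in B'$ and, by convexity,

$$q(u+th)\le(1-t)q(u)+tq(u+h)<q(u)-t\sigma(-h).$$

Together with (9), this gives $(\psi-q)(u+th)>(\psi-q)(u)$, a contradiction.

Hence $u=x$, and so $\psi(y)-q(y)\le\psi(x)$. Letting $\eta\downarrow0$ proves the inequality. It follows that every gradient $p$ of $\psi$ satisfies $\langle p,\cdot\rangle\le\sigma$, that is, $p\in C$. The last assertion follows from (3). ∎

## 4.3 The subdifferential estimate

**Theorem 8.** *Let $g_1,\dots,g_k$ be continuously differentiable, and let $\xi$ be elliptically distributed with radial density continuous on $(0,\infty)$. Suppose that Assumptions 1 and 2 hold, and that $e$ is absolutely continuous near $\bar x$ nearly uniformly in $v$. Then the probability function (1) is locally Lipschitzian at $\bar x$, and*

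$$\partial^{\mathsf C}\varphi(\bar x)\subseteq\int_{\mathbb S^{m-1}}\partial^{\mathsf C}_xe(\bar x,v)\,\mathrm d\mu_\zeta(v),$$

*where $\partial^{\mathsf C}$ is given by (3) and $e$ admits the representation (5) on $\mathcal O$.*

**Proof.** Let $B_1\supseteq B_2\supseteq\cdots$ be open balls in $U$, centred at $\bar x$, with radii tending to zero. Let $\mathcal K_\ell$ be the closed convex hull in $L^1(\mu_\zeta;\mathbb R^n)$ of

$$\{\nabla_xe(y,\cdot):y\in X\cap B_\ell\}.$$

By (8) and the Dunford–Pettis theorem, $\mathcal K_\ell$ is weakly compact. Hence

$$C_\ell:=\Big\{\int w\,\mathrm d\mu_\zeta:\ w\in\mathcal K_\ell\Big\}$$

is non-empty, compact and convex, and it contains $G(y)$ for all $y\in X\cap B_\ell$.

By Lemma 6, the upper semicontinuous function $\varphi$ satisfies (9) on $B_\ell$ with $C=C_\ell$. Lemma 7 shows that $\varphi$ is Lipschitzian on $B_\ell$ and that $\partial^{\mathsf C}\varphi(\bar x)\subseteq C_\ell$, for every $\ell$.

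Now let $x^*\in\partial^{\mathsf C}\varphi(\bar x)$. The sets $\{w\in\mathcal K_\ell:\int w\,\mathrm d\mu_\zeta=x^*\}$ are non-empty, weakly compact and decreasing. They therefore have a common element $w$. It remains to show that $w(v)\in\partial_x^{\mathsf C}e(\bar x,v)$ for almost all $v$.

Let $\Gamma_\ell(v)$ be the closure of $\{\nabla_xe(y,v):y\in B_\ell,\ (y,v)\in\mathcal D\}$. For each $\ell$, the function $w$ is an $L^1$ limit of finite convex combinations of the generators of $\mathcal K_\ell$, and a subsequence converges almost everywhere. So, for almost all $v$, the point $w(v)$ lies in the closed convex hull of $\Gamma_\ell(v)$ for every $\ell$. By Proposition 4 at $\bar x$, for almost all $v$ the set $\Gamma_\ell(v)$ is also compact for large $\ell$.

Fix $v$ with both properties, and put $\Gamma(v):=\bigcap_\ell\Gamma_\ell(v)$. Given $h\in\mathbb R^n$, choose for large $\ell$ a point $p_\ell\in\Gamma_\ell(v)$ with $\langle p_\ell,h\rangle\ge\langle w(v),h\rangle$. Any cluster point of $(p_\ell)$ lies in $\Gamma(v)$ and satisfies the same inequality. Since $\Gamma(v)$ is compact, separation gives $w(v)\in\operatorname{Co}\Gamma(v)$.

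Every point of $\Gamma(v)$ is a limit of gradients of $e(\cdot,v)$ at points tending to $\bar x$. By (3), $w(v)\in\partial_x^{\mathsf C}e(\bar x,v)$. ∎

**Remark 9** (Evaluating the integrand). The statement in [16] closes by noting that $\partial_x^{\mathsf C}e$ can be evaluated from (5) by Clarke calculus and [16, Lemma 11]. We check this in the setting considered there: the $s_j$ are locally constant, $(x,v)\in\mathcal O$, and $g_j(x,0)\ne0$ for all $j$.

By the argument in Step 1 of Lemma 3, each finite endpoint of $R_j$ is, near $x$, either zero or a branch with gradient (6). An infinite endpoint remains arbitrarily large near $x$. The subdifferential of a maximum or minimum of finitely many continuously differentiable functions is the convex hull of the active gradients [5, Proposition 2.3.12]. Therefore

$$\partial_x^{\mathsf C}(F\circ a_\iota)=\operatorname{Co}\{\nabla_x(F\circ a^j_{\iota_j}):a^j_{\iota_j}=a_\iota\},$$

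and likewise for finite $b_\iota$.

If $b_\iota(x,v)=\infty$, then [16, Assumption 14] makes $F\circ b_\iota$ Lipschitzian near $x$. For almost all $v$ this is automatic. Indeed, (7) shows that each sum $\sum_i(F\circ b_i^j-F\circ a_i^j)$ is Lipschitzian near $x$, and all its terms with a finite endpoint are smooth.

The sum and maximum rules applied to (5) now give

$$\partial_x^{\mathsf C}e(x,v)\subseteq\sum_\iota\Theta_\iota\cdot\big(\partial_x^{\mathsf C}(F\circ b_\iota)(x,v)-\partial_x^{\mathsf C}(F\circ a_\iota)(x,v)\big).$$

Here $\Theta_\iota$ is $\{1\}$, $[0,1]$ or $\{0\}$, according as $F(b_\iota)-F(a_\iota)$ is positive, zero or negative at $(x,v)$.

# 5 Illustrative examples

In both examples $n=m=k=1$, the variable $\xi$ is standard Gaussian, $\bar x=0$, $U=(-1,1)$ and $\mathcal O=(U\setminus\{0\})\times\{-1,1\}$.

## 5.1 Absolute continuity cannot be dropped

Let $g_1(x,z)=x$. Assumptions 1 and 2 hold with $K_1=1$ and $\nu_1=0$. However, $\varphi$ is the indicator of $(-\infty,0]$, which is not Lipschitzian at $0$.

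## 5.2 An interval leaving through the origin

Let $g_1(x,z)=x+z-xz^2$ and $\rho(x):=2|x|/(1+\sqrt{1+4x^2})$. Then

$$R_1(x,1)=\begin{cases}[0,\rho(x)]&x\le0,\\ [1/\rho(x),\infty)&x>0,\end{cases}\qquad R_1(x,-1)=\begin{cases}[0,1/\rho(x)]&x\le0,\\ [\rho(x),\infty)&x>0.\end{cases}$$

All roots have non-zero slope, even at $x=0$, and there is always exactly one interval. Nevertheless the endpoint $a_1^1(\cdot,1)$ jumps at $0$. This is the behaviour that Step 1 of Lemma 3 allows for.

The functions $F\circ\rho$ and $F\circ(1/\rho)$ have bounded derivatives on $U\setminus\{0\}$. So $\nu_1$ can be taken constant, the functions $e(\cdot,\pm1)$ are Lipschitzian, and Theorem 8 applies. With $c=\sqrt{2/\pi}$, one finds

$$\partial_x^{\mathsf C}e(0,\pm1)=[-c,0],\qquad\partial^{\mathsf C}\varphi(0)=\{-c/2\}.$$

The inclusion (2) can thus be strict.
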